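# A Short Proof of the Saddle Point Theorem for Stochastic Relaxation based on the Exponential Family

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Malagò, Matteucci and Pistone showed that, on an exponential family with monomial sufficient statistics, the stationary points of the expected value of a pseudo-Boolean function are saddle points. Their argument uses a calculus of higher-order covariances to analyze a Taylor expansion of arbitrary order. We give a proof that rests on a single $2\times2$ matrix. Around any parameter value, take a cube of any size and list the increments of the expected value at its vertices. Up to positive factors, this list is the image of a nonzero vector with sum zero under an invertible matrix with constant column sums. It therefore has both a positive and a negative entry. The argument needs no derivatives and no polynomial expansion, and it applies whenever the expected value is not constant, which is also a necessary condition.

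**Categories and Subject Descriptors:** G.1.6 [Mathematics of Computing]: Optimization

**General Terms:** Theory

**Keywords:** Stochastic Relaxation, Exponential Family, Saddle Points, Estimation of Distribution Algorithms

## 1. INTRODUCTION

An Estimation of Distribution Algorithm searches for the minimum of a function $f$ by moving through a family of probability distributions $p_\theta$. One way to study such a search is through the landscape of the relaxed function $F(\theta)=\mathbb E_\theta[f]$. For binary variables and exponential families with monomial statistics, Malagò, Matteucci and Pistone [4, Theorem 14] characterized the stationary points of $F$. The substantial part of their theorem says that all of them are saddle points. This paper gives a simpler proof, whose mechanism can already be seen in dimension one.

**Example (One statistic).** Let $p_\theta\propto e^{\theta T}$, where $T$ takes the values $\pm1$. Split the zero mean of $f-F(\theta)$ into the contributions $w_+$ and $w_-$ of the events $T=1$ and $T=-1$. For $\varepsilon>0$, the two increments $F(\theta\pm\varepsilon)-F(\theta)$ are positive multiples of the two entries of

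$$
A\begin{pmatrix}w_+\\ w_-\end{pmatrix},
\qquad
A=\begin{pmatrix}e^{\varepsilon}&e^{-\varepsilon}\\ e^{-\varepsilon}&e^{\varepsilon}\end{pmatrix}.
\tag{1}
$$

These entries add up to zero, because $w_++w_-=0$ and the columns of $A$ have equal sums. Since $A$ is invertible, they vanish only if $w_+=w_-=0$. With $k$ statistics, the same reasoning applies to the $k$-th Kronecker power of $A$.

The proof in [4] takes a longer route. It establishes identities for covariances of arbitrary order (Proposition 15 there) and formulas for higher derivatives of $F$ (Proposition 9). It then shows that the first nonzero Taylor term at a stationary point exists, is square-free, and is indefinite. We need none of these steps.

We know of no other published proof for general monomial statistics. There are several for product distributions, where the relaxed function is multilinear in the marginals. Kyrillidis et al. [3, Lemma 3] use induction on the number of variables, and Wang et al. [8, Theorem 4.9] isolate a term of lowest order. Rubin and Ringel [7, Theorem B.10] use an exact expansion for a related statement about local maxima. For Markov networks, probabilities are ratios of multilinear functions of the potentials, as noted by Chan and Darwiche [2]. One could therefore also reach the theorem by changing variables, clearing the denominator, and proving such a lemma on multilinear polynomials. Our argument dispenses with both the change of variables and the lemma.

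The ingredients we use are classical. A multilinear polynomial takes at the center of a box the average of its values at the vertices, by the same coordinatewise linearity that underlies rounding in pseudo-Boolean optimization [1]. Our zero-sum step is a weighted analogue of this fact. Factoring exponentials of $\pm1$ variables is standard in statistical physics, and appears in the present setting in [5, Example 4]. After normalization, the Kronecker power of $A$ is the noise operator of Boolean analysis [6, Chapter 2], known in evolutionary computation as bit-flip mutation. Our contribution is to observe that two textbook properties of this operator, that it is invertible and preserves sums, already give the theorem.

Section 2 fixes the notation and the hypotheses. Section 3 derives the one identity we need, and Section 4 proves all parts of the theorem. Section 5 discusses its scope.

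## 2. THE RELAXED PROBLEM

Let $\Omega=\{+1,-1\}^n$, and let $f:\Omega\to\mathbb R$ be non-constant, as in [4]. For $\alpha\in\{0,1\}^n$ write $x^\alpha=\prod_i x_i^{\alpha_i}$, and let $X_i$ and $X^\alpha$ denote the corresponding random variables. Fix a nonempty set $M\subset\{0,1\}^n\setminus\{0\}$, and list the monomials $X^\alpha$, $\alpha\in M$, as $T=(T_1,\dots,T_k)$. Thus $T$ takes values in

$$
C=\{+1,-1\}^k.
$$

The exponential family $\mathcal E$ and the relaxed function $F$ are given by

$$
p_\theta(x)=e^{\theta\cdot T(x)-\psi(\theta)},
\qquad
F(\theta)=\mathbb E_\theta[f]=\sum_{x\in\Omega}f(x)p_\theta(x),
\qquad \theta\in\mathbb R^k,
\tag{2}
$$

where $\psi(\theta)=\log\sum_x e^{\theta\cdot T(x)}$.

The expectation parameters are $\eta(\theta)=\mathbb E_\theta[T]$. They determine the density, since

$$
(\theta-\theta')\cdot\big(\eta(\theta)-\eta(\theta')\big)
=\sum_x\big(p_\theta(x)-p_{\theta'}(x)\big)\log\frac{p_\theta(x)}{p_{\theta'}(x)}
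$$

is positive unless $p_\theta=p_{\theta'}$.

**Definition 1.** *A point $\theta$ is* stationary *if $\nabla F(\theta)=0$. A stationary point is a* saddle point *if each of its neighborhoods contains a point where $F>F(\theta)$ and a point where $F<F(\theta)$.*

**Example (Independence model).** If $T=(X_1,\dots,X_n)$, the variables are independent with means $\tanh\theta_i$. For $f=x_1x_2x_3$ we get $F=\tanh\theta_1\tanh\theta_2\tanh\theta_3$. The origin is a saddle point with zero Hessian, so second derivatives alone cannot prove the theorem.

The saddle point property requires some hypothesis linking $f$ to the model. If the only statistic is $X_1$ and $f=x_2$, then $F$ is identically zero. The hypothesis of [4], invoked within the proof of its Theorem 14, is that $X_1,\dots,X_n$ are among the statistics. We cover that case, and also every other case in which $F$ is not constant.

## 3. INCREMENTS IN THE EXPONENTIAL FAMILY

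Fix $\theta$. We split the mean of $f-F(\theta)$ according to the value of $T$, defining $w\in\mathbb R^C$ by

$$
w(\tau)=\sum_{x:\,T(x)=\tau}\big(f(x)-F(\theta)\big)\,p_\theta(x).
\tag{3}
$$

An empty sum is zero, so $T$ need not map onto $C$. In particular, multiplicative relations among the statistics require no special treatment.

**Proposition 2.** *The entries of $w$ sum to zero, and for every $h\in\mathbb R^k$*

$$
e^{\psi(\theta+h)-\psi(\theta)}\,\big(F(\theta+h)-F(\theta)\big)=\sum_{\tau\in C}e^{h\cdot\tau}\,w(\tau).
\tag{4}
$$

*Proof.* By (2), $e^{\psi(\theta+h)-\psi(\theta)}p_{\theta+h}(x)=e^{h\cdot T(x)}p_\theta(x)$. Multiplying by $f(x)-F(\theta)$ and summing over $x$ gives (4). Setting $h=0$ gives the first claim. □

## 4. STATIONARY POINTS OF THE STOCHASTIC RELAXATION

The next statement contains [4, Theorem 14]. Parts (i) and (ii) are short in [4] as well, and we prove them in essentially the same way. The new argument is the one for (iii).

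**Theorem 3.** *Let $f$ be non-constant, and let $F$ be its relaxation over $\mathcal E$.*

*(i) A point $\theta$ is stationary exactly when $\operatorname{Cov}_\theta(f,X^\alpha)=0$ for every $\alpha\in M$.*

*(ii) If $f=c_0+\sum_i c_iT_i$, then $F$ has no stationary point, and in the expectation parameters $F=c_0+\sum_i c_i\eta_i$.*

*(iii) Suppose that $X_1,\dots,X_n$ are among the statistics, or just that $F$ is not constant. Then for every $\theta\in\mathbb R^k$ and every $\varepsilon>0$ there are $\sigma^-,\sigma^+\in C$ with*

$$
F(\theta+\varepsilon\sigma^-)<F(\theta)<F(\theta+\varepsilon\sigma^+).
$$

*In particular, every stationary point is a saddle point.*

*Proof.* (i) Differentiating (4) with respect to $h_i$ at $h=0$ gives

$$
\partial_iF(\theta)=\sum_\tau\tau_i\,w(\tau)=\operatorname{Cov}_\theta(f,T_i).
$$

(ii) By this formula, $\sum_i c_i\,\partial_iF(\theta)=\operatorname{Var}_\theta(f)$. The variance is positive because $f$ is non-constant and $p_\theta>0$. The expression in $\eta$ is linearity of expectation.

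(iii) Either hypothesis gives $w\ne0$. Under the first, $T$ is injective, so $w(T(x))=(f(x)-F(\theta))p_\theta(x)$, which is nonzero for some $x$. Under the second, $w=0$ would make $F$ constant by (4).

Consider the matrix

$$
K=\big(e^{\varepsilon\,\sigma\cdot\tau}\big)_{\sigma,\tau\in C}
=\Big(\prod_{i=1}^k e^{\varepsilon\sigma_i\tau_i}\Big)_{\sigma,\tau\in C}
=A^{\otimes k},
$$

with $A$ as in (1). Since $\det A=e^{2\varepsilon}-e^{-2\varepsilon}\ne0$, the matrix $K$ has the inverse $(A^{-1})^{\otimes k}$, and so $Kw\ne0$. Every column of $K$ sums to $(e^\varepsilon+e^{-\varepsilon})^k$, so the entries of $Kw$ sum to zero, as those of $w$ do. Hence $Kw$ has a negative entry and a positive entry. By (4), the entry $(Kw)(\sigma)$ has the sign of $F(\theta+\varepsilon\sigma)-F(\theta)$. □

This completes the proof of the theorem. The rest of the section records two by-products.

**Remark.** Equation (4) and the proof of (iii) show that $F$ is constant if and only if $w=0$. Taking $\theta=0$, this happens exactly when $f$ has the same average on all the nonempty level sets of $T$. These are the only cases in which the conclusion of (iii) fails.

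The proof in [4] also describes the leading Taylor term of $F$. It deduces that this term is indefinite from the Hessian, a step that needs a supplement when the Hessian vanishes, as in the example of Section 2. Equation (4) gives the description in every degree.

**Corollary 4.** *If $F$ is not constant, then for every $\theta$ there is $m\ge1$ such that*

$$
F(\theta+h)-F(\theta)=P(h)+O(\|h\|^{m+1}),
\qquad
P(h)=\sum_{\substack{S\subset\{1,\dots,k\}\\ \#S=m}}
\operatorname{Cov}_\theta\Big(f,\prod_{i\in S}T_i\Big)\prod_{i\in S}h_i,
$$

*and $P$ takes both signs. In particular, the Hessian at a stationary point is either zero or indefinite.*

*Proof.* Let $G(h)$ be the right-hand side of (4). It is a finite sum of exponentials, it is not identically zero, and $G(0)=0$. Let $P$ be the first nonzero homogeneous term of its power series, and let $m\ge1$ be its degree. The exponential factor on the left of (4) is $1+O(\|h\|)$, so $P$ is also the leading term of $F(\theta+h)-F(\theta)$.

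Since $\tau_i^2=1$, we have $\partial_i^2G=G$. As $G$ has no terms of degree below $m$, this forces $\partial_i^2P=0$ for every $i$, so $P$ is square-free. Its coefficient at $\prod_{i\in S}h_i$ is $\sum_\tau w(\tau)\prod_{i\in S}\tau_i$, which is the stated covariance.

Choose $S$ with a nonzero coefficient and set $h_i=0$ for $i\notin S$. Then $P$ reduces to a nonzero multiple of $\prod_{i\in S}h_i$, which takes both signs. At a stationary point $m\ge2$. The Hessian is zero if $m>2$, and its quadratic form is $2P$ if $m=2$. □

## 5. DISCUSSION

Because the proof compares values at a finite distance, degenerate and nondegenerate stationary points are handled alike. The conclusion is also more than local: from every $\theta$, and for every step size $\varepsilon$, some vertex of the cube $\theta+\varepsilon C$ strictly improves $F$. This is an existence statement. It does not provide an efficient way to find that vertex, and it does not prevent a descent method from approaching a suboptimal distribution on the boundary of the model.

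The only property of monomials used in the proof is that they take the values $\pm1$. Theorem 3 therefore holds for any $\pm1$-valued statistics on any finite sample space, with injectivity of $T$ as the first hypothesis in (iii). After rescaling the statistics, the absence of local extrema extends to arbitrary two-valued statistics, such as the indicator functions used in log-linear models for categorical variables.

It does not extend to all statistics with three values. For the single statistic $T=X_1+X_2$ and $f=x_1x_2$, we have $F(\theta)=\tanh^2\theta$, which has a strict minimum at the origin. Thus tying two parameters together can create a local minimum that the untied model does not have.
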